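# Moment Matching for Continuous Fenchel-Young Losses: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Fenchel-Young losses extend maximum likelihood to families of densities whose support varies. The central result of Martins et al. (2022) concerns scores that are linear in the parameters: the loss is convex, its gradient is a difference of expected statistics, and minimizing it amounts to matching moments. Their proof differentiates a convex conjugate on a Hilbert space of functions.

This paper derives the result from two algebraic identities and one passage to the limit, with no duality theorem or functional derivative. The proof works under the original Hilbert space assumption. It also covers all Tsallis regularizers on σ-finite spaces, where that assumption can fail. A counterexample shows that the assumption cannot simply be deleted. Finally, we give short proofs of the explicit formulas for deformed exponential families, β-Gaussians, and the total variation form of continuous fusedmax. For the last, completing a square replaces the taut string argument and removes the need for symmetry.

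## 1 Introduction

In an exponential family, maximum likelihood selects the member whose expected statistics agree with those of the data. Other entropies lead to **generalized exponential families** (Grünwald and Dawid, 2004; Frongillo and Reid, 2014). On finite domains, these can be fitted with the convex **Fenchel-Young losses** of Blondel et al. (2020).

Martins et al. (2022) carried these losses to general measure spaces. Their results are all stated as propositions. The first one announced in their abstract, and the one singled out in their conclusion, is the **moment-matching theorem** of their §3.2. We take it as their main theorem.

Its proof assumes that the scores form a Hilbert space for the $L^2$ inner product, and applies a chain rule to the relation $\nabla\Omega^*=\hat p_\Omega$. That relation is quoted without proof, and it contains the whole difficulty. Its textbook justification uses biconjugation, continuity of convex functions, and the theorem that a unique subgradient is a Gâteaux derivative (Bauschke and Combettes, 2011). The assumption is also restrictive. Scores can be shifted by constants, so it forces the base measure to be finite, which excludes Lebesgue measure on $\mathbb R^N$.

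**This paper.** We use only the loss itself. One identity gives convexity, and gives the gradient and moment matching wherever a gradient exists. It requires nothing of the regularizer. A second identity, with a short semicontinuity lemma, shows that the gradient does exist. We then treat the three explicit solutions mentioned in the abstract.

**Previous papers.** No result of Martins et al. (2022) is used in our proofs. We prove their theorem in the setting where they prove it, and in further settings that contain their examples. Their statement omits the necessary requirement that the parameter be interior, so we add it and give the correct criterion on the boundary. The ideas we borrow are credited in §7.

**Notation.** The measure space $(S,\mathcal A,\nu)$ is σ-finite, and $\mathcal M_+^1(S)$ is its set of probability densities, identified when equal almost everywhere (a.e.). Integrals are against $\nu$, and $\|\cdot\|$ is the $L^2(\nu)$ norm. We write $\mathbb E_q[f]=\int qf$ and $[x]_+=\max\{x,0\}$, and abbreviate lower semicontinuous to l.s.c.

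**Table of contents.**

- §2 Regularized Prediction Maps and Their Losses
- §3 Moment Matching
- §4 Tsallis Regularizers
- §5 β-Gaussians
- §6 Continuous Fusedmax
- §7 Related Work
- §8 Conclusions and Future Work

## 2 Regularized Prediction Maps and Their Losses

Fix a regularizer $\Omega$ on $\mathcal M_+^1(S)$. A density $q$ is **admissible** for a measurable score $f:S\to\mathbb R$ if $\Omega(q)$ is finite and $qf$ is integrable.

**Definition 1 (Prediction map and loss).** Let $\mathcal F$ be the set of scores $f$ for which $\mathbb E_q[f]-\Omega(q)$ has a unique maximizer among admissible $q$. Write $\hat p_\Omega[f]$ for the maximizer and $\Omega^*(f)$ for the maximum. The Fenchel-Young loss is

$$L(f;q):=\Omega^*(f)+\Omega(q)-\mathbb E_q[f].$$

By the definition of a maximum, $L(f;q)\ge0$, with equality exactly when $q=\hat p_\Omega[f]$.

**Tsallis regularizers.** For $\alpha>0$, $\alpha\ne1$, put

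$$\Omega_\alpha(q)=\frac{\int q^\alpha-1}{\alpha(\alpha-1)},\qquad \log_{2-\alpha}(u)=\frac{u^{\alpha-1}-1}{\alpha-1},\qquad \exp_{2-\alpha}(x)=[1+(\alpha-1)x]_+^{1/(\alpha-1)}.$$

A negative power of zero is read as $+\infty$. For $\alpha=1$, these are $\int q\log q$, $\log u$, and $e^x$.

**Linear families.** Let $\phi:S\to\mathbb R^M$, and let $f_\theta=\theta^\top\phi$ for $\theta$ in a convex set $\Theta\subseteq\mathbb R^M$. As the original statement presupposes, each $f_\theta$ lies in $\mathcal F$, and $p_\theta:=\hat p_\Omega[f_\theta]$ has finite moments $\mu(\theta):=\mathbb E_{p_\theta}[\phi]$. In particular, every $p_\theta$ is admissible for every score of the family.

For a target $p$ with moments $v=\mathbb E_p[\phi]$, set

$$J(\theta):=\Omega^*(f_\theta)-\theta^\top v.$$

This is $L(f_\theta;p)$ without the constant $\Omega(p)$, so it also makes sense for an empirical distribution.

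## 3 Moment Matching

### 3.1 Statement

We consider three settings.

- **(H)** There is a closed subspace $H$ of $L^2(\nu)$, with $H\subseteq\mathcal F$, that contains every $f_\theta$ and every density with finite $\Omega$. Extended by $+\infty$, the function $\Omega$ is convex and l.s.c. on $H$.
- **(T)** $\Omega=\Omega_\alpha$ for some $\alpha>0$.
- **(Q)** $\Omega=\Omega_2+\Phi$, where $\Phi:L^2(\nu)\to(-\infty,\infty]$ is convex and l.s.c., and each $f_\theta$ is bounded above.

Setting (H), with $H=\mathcal F$, is that of Martins et al. (2022, §3.1 and Appendix B). Setting (T) contains their exponential and deformed exponential families. Setting (Q) contains their total variation and Sobolev examples.

**Theorem 2 (Moment matching).**

1. For any $\Omega$, the function $J$ is convex, and every $\theta$ with $\mu(\theta)=v$ minimizes it.
2. For any $\Omega$, if $J$ is differentiable at an interior point $\theta$ of $\Theta$, then
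$$\nabla J(\theta)=\mu(\theta)-v,\qquad\text{and}\qquad \theta\in\arg\min_\Theta J\iff\mu(\theta)=v.$$
3. In each of (H), (T), and (Q), $J$ is differentiable at every interior point. Moreover, a point $\theta\in\Theta$, interior or not, minimizes $J$ if and only if $(\eta-\theta)^\top(\mu(\theta)-v)\ge0$ for all $\eta\in\Theta$.

### 3.2 Two identities

Part 3 needs the following lemma, proved in Appendix A.1. Each setting takes one paragraph, and the first paragraph suffices for the original theorem.

**Lemma 3 (Semicontinuity).** Assume (H), (T), or (Q). Let $q_n$ be admissible for $f_\theta$ and $f_\eta$. If $L(f_\theta;q_n)\to0$, then $\liminf_n L(f_\eta;q_n)\ge L(f_\eta;p_\theta)$.

**Proof of Theorem 2.** Substituting $\Omega(p_\theta)=\theta^\top\mu(\theta)-\Omega^*(f_\theta)$ into the definition of the loss gives

$$J(\eta)=J(\theta)+(\eta-\theta)^\top(\mu(\theta)-v)+r(\eta),\qquad r(\eta):=L(f_\eta;p_\theta)\ge0.\tag{1}$$

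So $J$ has a supporting affine function at each $\theta$, with slope $\mu(\theta)-v$. This proves part 1. If $J$ is differentiable at an interior point, its gradient is the slope of any supporting affine function there, and it vanishes at a minimizer. This proves part 2.

For part 3, let $0<s<1$, $\theta_s=(1-s)\theta+s\eta$, and $q_s=p_{\theta_s}$. The quantity

$$L(f_{\theta_s};q)-(1-s)L(f_\theta;q)-sL(f_\eta;q)$$

does not depend on $q$. Equating its values at $q=p_\theta$ and $q=q_s$ gives

$$r(\theta_s)+(1-s)L(f_\theta;q_s)+sL(f_\eta;q_s)=sL(f_\eta;p_\theta).\tag{2}$$

The three terms on the left are nonnegative. Hence $L(f_\theta;q_s)\to0$ as $s\downarrow0$, and

$$0\le r(\theta_s)/s\le L(f_\eta;p_\theta)-L(f_\eta;q_s).$$

Lemma 3 now gives $r(\theta_s)=o(s)$. By (1), the one-sided derivative of $J$ from $\theta$ toward $\eta$ is $(\eta-\theta)^\top(\mu(\theta)-v)$. The criterion in part 3 is therefore necessary, and (1) shows that it is sufficient.

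Finally, let $\theta$ be interior and $h$ small. The point $\theta+h$ is a convex combination of the $2M$ points $\theta\pm\|h\|_1e_i$, where the $e_i$ are the coordinate vectors. Since $r$ is convex,

$$0\le r(\theta+h)\le\max_{i,\pm}r(\theta\pm\|h\|_1e_i)=o(\|h\|_1).$$

By (1), $J$ is differentiable at $\theta$. ∎

### 3.3 Why hypotheses are needed

A minimizer on the boundary need not match moments, as one sees by shrinking $\Theta$ to a point. Less obviously, the conditions that Martins et al. place on $\Omega$ in their definitions do not suffice once the Hilbert space assumption is removed. The example is in Appendix A.2.

**Proposition 4 (Strict convexity is not enough).** On a countable set with counting measure, there are a real-valued, continuous, strictly convex $\Omega$, a bounded scalar statistic $\phi$, and a target density such that:

- $f_\theta\in\mathcal F$ for every $\theta\in\mathbb R$;
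- $J$ has a unique minimizer on $\mathbb R$, at which $J$ is not differentiable and the moments do not match.

## 4 Tsallis Regularizers

For $\Omega_\alpha$, the loss is an integral of nonnegative scalar terms. Let $\psi(u)=\int_0^u\log_{2-\alpha}(x)\,dx$. Explicitly, $\psi(u)=(u^\alpha/\alpha-u)/(\alpha-1)$, or $u\log u-u$ when $\alpha=1$. Thus $\Omega_\alpha(q)=1/\alpha+\int\psi(q)$. Appendix B proves the next result independently of §3.

**Proposition 5 (Pointwise form of the loss).** Let $\alpha>0$, and let $p$ be admissible for $f$. Then $p=\hat p_{\Omega_\alpha}[f]$ if and only if $p=\exp_{2-\alpha}(f-A)$ a.e. for some $A\in\mathbb R$. In that case, for every admissible $q$,

$$L(f;q)=\int\ell_f(t,q(t)),\qquad \ell_f(t,u):=\psi(u)-\psi(p(t))-(f(t)-A)(u-p(t)).\tag{3}$$

For a.e. $t$, the function $\ell_f(t,\cdot)$ is continuous, convex, and nonnegative on $[0,\infty)$, and vanishes only at $p(t)$.

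The constant $A$ is the normalizing function $A_\alpha(f)$ of Martins et al. (2022, §4.2). Their proof takes its existence for granted, whereas here it follows from $f\in\mathcal F$.

## 5 β-Gaussians

Let $S=\mathbb R^N$ with Lebesgue measure, $\alpha=2-\beta>1$, and $k=1/(\alpha-1)$. For $\Sigma\succ0$, define positive constants by

$$R^{N+2k}=\frac{(2k)^k\,\Gamma(N/2+k+1)}{\pi^{N/2}\,\Gamma(k+1)},\qquad \rho=R\,|\Sigma|^{-1/(2N+4k)},\qquad \kappa=\frac{\rho^2}{N+2k+2}.$$

One change of variables, carried out in Appendix C, recovers the three propositions of Martins et al. (2022, §6.2–6.3).

**Proposition 6 (Representation, moments, and loss).** Let $f(t)=-\frac12(t-m)^\top\Sigma^{-1}(t-m)$. Then $\hat p_{\Omega_\alpha}[f]$ is $p=[(f+\rho^2/2)/k]_+^k$. It is the density of

$$m+\rho\sqrt y\,\Sigma^{1/2}\omega,$$

where $y\sim\mathrm{Beta}(N/2,k+1)$ and $\omega$ is independent of $y$ and uniform on the unit sphere. Its mean is $m$, its covariance is $\kappa\Sigma$, and $\Omega_\alpha(p)=k(\kappa-1/\alpha)$. If $f_1$ is another such score, with parameters $m_1,\Sigma_1,\kappa_1$, then

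$$L(f_1;p)=\tfrac12(m-m_1)^\top\Sigma_1^{-1}(m-m_1)+\kappa\left(k+\tfrac12\operatorname{Tr}(\Sigma_1^{-1}\Sigma)\right)-\kappa_1\left(k+\tfrac N2\right).$$

## 6 Continuous Fusedmax

Let $S=\mathbb R$ with Lebesgue measure, $\gamma>0$, and $\Omega=\Omega_2+\gamma\operatorname{TV}$, where

$$\operatorname{TV}(q)=\sup\Big\{\int q\xi':\ \xi\in C_c^1(\mathbb R),\ |\xi|\le1\Big\}.$$

Call $f$ **unimodal** if it is nondecreasing to the left of some point and nonincreasing to its right. The next result is proved in Appendix D. The idea is that a density must rise to its peak and come back down, so its total variation is at least twice its height.

**Proposition 7 (Clipping at two levels).** Let $f$ be unimodal, and suppose that $\lambda,\tau\in\mathbb R$ satisfy

$$\int[f-\lambda]_+=2\gamma,\qquad\int[f-\tau]_+=1+2\gamma.\tag{4}$$

Then $f\in\mathcal F$ and $\hat p_\Omega[f]=[\min\{f,\lambda\}-\tau]_+$.

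Such levels exist whenever $f$ is locally integrable and tends to $-\infty$ at both ends. Indeed, $c\mapsto\int[f-c]_+$ is then continuous, with limits $\infty$ and $0$.

**Example: even scores.** If $f$ is even and strictly decreasing on $(0,\infty)$, then (4) with $\lambda=f(a)$ and $\tau=f(b)$ reads

$$\int_0^af-af(a)=\gamma,\qquad\int_0^bf-bf(b)=\tfrac12+\gamma.$$

The solution is constant on $(-a,a)$ and has support $(-b,b)$. This is the result of Martins et al. (2022, §7.1). Their proof uses a dual decomposition, the taut string theorem, Euler-Lagrange equations, and a passage from bounded intervals to the line. Appendix D needs none of these.

## 7 Related Work

**Generalized exponential families.** Identity (1) expresses the fact, noted by Frongillo and Reid (2014), that the mean is a subgradient of the generalized cumulant. Blondel et al. (2020) obtain the gradient on finite domains by convex duality. Sklaviadis et al. (2026) reduce the problem to a finite-dimensional conjugate and state the gradient formula under the assumption of differentiability.

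**Envelope theorems.** The argument for part 2 of Theorem 2 is the classical envelope argument (Milgrom and Segal, 2002). Identity (2) is an analogue, for scores, of the compensation identity of information theory (Topsøe, 2001). Our use of it follows the standard analysis of vanishing penalties (Attouch, 1996). The link between differentiability of a conjugate and convergence of minimizing sequences is also classical (Asplund and Rockafellar, 1969). Oyama and Takenawa (2018) show that a unique maximizer does not force a differentiable value function. Proposition 4 exhibits this phenomenon for Fenchel-Young losses.

**Integral regularizers.** The closest work to setting (T) is that of Csiszár and Matúš (2012). They treat general convex integrands, computing directional derivatives through an integral representation of the conjugate. Pointwise decompositions like (3), and their use with Fatou's lemma, appear there. The form of the maximizer in Proposition 5 is due to Naudts (2009), and Westerhout and Nguyen (2026) give a related pointwise principle.

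**Explicit solutions.** The radial representation in Proposition 6 is that of the Pearson type II laws (Fang et al., 1990), and our proof condenses the usual polar computation. Removing a cap of area $2\gamma$ from a peak is familiar from the total variation flow (Bonforte and Figalli, 2012). Overgaard (2019) completes a square to analyze unconstrained total variation denoising. Appendix D uses this device to handle the total variation, positivity, and normalization together.

## 8 Conclusions and Future Work

We reduced the moment-matching theorem to identities (1) and (2) and a semicontinuity lemma. The argument covers the original Hilbert space setting and the examples outside it. We also verified three explicit prediction maps directly.

We have not revisited nonlinear parametrizations, the closed form for Sobolev regularization, or the Hessians and attention Jacobians of Martins et al. (2022). A second-order analysis of (2) may be a route to the last two.

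# Appendix

## A Proofs for moment matching

### A.1 Proof of Lemma 3

Write $f=f_\theta$, $g=f_\eta$, and $p=p_\theta$. Pass to a subsequence along which $L(g;q_n)$ tends to its lower limit. We may then pass to further subsequences freely.

**Setting (H).** For $h\in H$, the inequality $L(f+h;q_n)\ge0$ reads

$$\int q_nh\le\Omega^*(f+h)-\Omega^*(f)+L(f;q_n).$$

Applying this to $\pm h$, the uniform boundedness principle shows that $(q_n)$ is bounded in $H$. A subsequence therefore converges weakly to some $q$. The functions $L(f;\cdot)$ and $L(g;\cdot)$ are convex and l.s.c. on $H$, hence weakly l.s.c. The first gives $L(f;q)\le0$, so $q=p$. The second gives the claim.

**Setting (T).** By (3), $\ell_f(t,q_n(t))\to0$ in $L^1$, hence a.e. along a subsequence. A nonnegative convex function on $[0,\infty)$ with a single zero is bounded away from $0$ outside each neighborhood of that zero. Thus $q_n\to p$ a.e. Fatou's lemma, applied to $\ell_g(t,q_n(t))$, gives the claim.

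**Setting (Q).** The parallelogram law and the convexity of $\Phi$ give

$$0\le L\big(f;\tfrac12(p+q_n)\big)\le\tfrac12L(f;q_n)-\tfrac18\|q_n-p\|^2.$$

So $q_n\to p$ in $L^2$, and a.e. along a subsequence. Choose a constant $c\ge g$, and write

$$L(g;q)=\Omega^*(g)-c+\Omega(q)+\int(c-g)q.$$

The claim follows from the lower semicontinuity of $\Omega$ in $L^2$ and Fatou's lemma. ∎

### A.2 Proof of Proposition 4

Let $S=\{0,1,2,\dots\}$, and write $\delta_n$ for the unit mass at $n$. Put

$$\phi(0)=0,\qquad\phi(n)=1+\frac1n\quad(n\ge1),\qquad\Omega(q)=\sum_{n\ge1}\frac{q(n)+q(n)^2}{n^2}.$$

On densities, $\Omega$ is finite and continuous even for pointwise convergence. It is strictly convex because the other coordinates determine $q(0)$. The objective $\mathbb E_q[f_\theta]-\Omega(q)$ equals $\sum_{n\ge1}g_n(q(n))$, where

$$g_n(u)=\theta(1+1/n)u-(u+u^2)/n^2.$$

For $\theta\le0$, the unique maximizer is $\delta_0$, and $\Omega^*(f_\theta)=0$.

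For $\theta>0$, fix an integer $j\ge6/\theta$. On $[0,1]$ we have

$$g_j'\ge\theta+\frac\theta j-\frac3{j^2}\ge\theta+\frac\theta{2j}\ge g_n'\qquad\text{for all }n>2j.$$

Moving all the mass beyond $2j$ to $j$ therefore cannot decrease the objective. So the maximum is attained on a finite-dimensional simplex, and the maximizer is unique by strict convexity. Testing with $\delta_n$ and letting $n\to\infty$ gives $\Omega^*(f_\theta)\ge\theta$.

Take the target $\frac34\delta_0+\frac14\delta_1$, for which $v=\frac12$. Then $J(0)=0$ and $J(\theta)\ge|\theta|/2$ for all $\theta$. Hence $0$ is the unique minimizer, $J$ is not differentiable there, and $\mu(0)=0\ne v$. ∎

## B Proofs for Tsallis regularizers

**Proof of Proposition 5.** The function $\psi$ is continuous and strictly convex on $[0,\infty)$, with derivative $\log_{2-\alpha}$. So a number $u\ge0$ minimizes $\psi(u)-xu$ exactly when $u=\exp_{2-\alpha}(x)$. Consequently,

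$$p(t)=\exp_{2-\alpha}(f(t)-A)\iff\ell_f(t,u)\ge0\text{ for all }u\ge0,\tag{5}$$

and in that case $p(t)$ is the only zero of $\ell_f(t,\cdot)$. For any $A$ and any admissible $q$,

$$\int\ell_f(t,q(t))=\big(\Omega_\alpha(q)-\mathbb E_q[f]\big)-\big(\Omega_\alpha(p)-\mathbb E_p[f]\big).$$

Thus an admissible density of the stated form is the unique maximizer, and (3) holds.

Conversely, let $p$ be the maximizer. Let $W$ be the set of functions $w\ge0$ for which $w$, $fw$, and $\psi(w)$ are integrable. It is a convex cone, because $\psi(cu)$ is a linear combination of $\psi(u)$ and $u$ for each $c>0$, and

$$\psi(u)+\psi(u')\le\psi(u+u')\le\tfrac12\psi(2u)+\tfrac12\psi(2u').$$

For $c>0$, define

$$V(c)=\inf\Big\{\int(\psi(w)-fw):\ w\in W,\ \int w=c\Big\}.$$

This function is convex and never $+\infty$, and at $c=1$ the infimum is attained by $p$. Hence $V$ is finite and has a supporting line at $1$. Calling its slope $-A$, we get $\int\ell_f(t,w(t))\ge0$ for every nonzero $w\in W$.

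Let $u>0$ be rational, and let $E$ be a set of finite positive measure on which $f$ is bounded. Taking $w=u$ on $E$ and $w=p$ elsewhere gives $\int_E\ell_f(t,u)\ge0$. By σ-finiteness, every set of positive measure contains such an $E$, so $\ell_f(t,u)\ge0$ a.e. By continuity in $u$, the right side of (5) holds for a.e. $t$. ∎

## C Proofs for β-Gaussians

**Proof of Proposition 6.** Substitute $t=m+\rho\sqrt y\,\Sigma^{1/2}\omega$, and let $d\omega$ be the uniform probability on the sphere. Then $f=-\rho^2y/2$, and

$$p=\Big(\frac{\rho^2}{2k}\Big)^k[1-y]_+^k,\qquad dt=\rho^N|\Sigma|^{1/2}\frac{\pi^{N/2}}{\Gamma(N/2)}\,y^{N/2-1}\,dy\,d\omega.$$

So $p\,dt$ is the product of the $\mathrm{Beta}(N/2,k+1)$ law and $d\omega$, multiplied by $|\Sigma|^{1/2}(\rho/R)^{N+2k}=1$. The density $p$ is bounded with compact support, hence admissible. It is the maximizer by Proposition 5, with $A=k-\rho^2/2$.

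We have $\mathbb E[\omega]=0$, $\mathbb E[\omega\omega^\top]=I/N$, and $\mathbb E[y]=N/(N+2k+2)$. These give the mean and covariance. They also give $\int p^\alpha=\frac{\rho^2}{2k}\mathbb E[1-y]=\alpha\kappa$, and hence the value of $\Omega_\alpha(p)$. With $p_1=\hat p_{\Omega_\alpha}[f_1]$, the last formula follows by substituting these values into

$$L(f_1;p)=\mathbb E_{p_1}[f_1]-\Omega_\alpha(p_1)+\Omega_\alpha(p)-\mathbb E_p[f_1].\qquad∎$$

## D Proofs for continuous fusedmax

We use the standard equivalence of the two definitions of total variation. For $q\in L^1(\mathbb R)$, $\operatorname{TV}(q)$ is the infimum of the classical pointwise variation over all functions equal to $q$ a.e. (Ambrosio et al., 2000, §3.2). An integrable function takes arbitrarily small values on both sides of any point. Hence every density satisfies

$$q\le\tfrac12\operatorname{TV}(q)\quad\text{a.e.}\tag{6}$$

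**Proof of Proposition 7.** By (4), $\tau<\lambda$. Put

$$p=[\min\{f,\lambda\}-\tau]_+,\qquad e=[f-\lambda]_+,\qquad d=[\tau-f]_+.$$

Then $f=\tau+p+e-d$ and $pd=0$, while (4) gives $\int e=2\gamma$ and $\int p=1$. The function $p$ is unimodal with values in $[0,\lambda-\tau]$, so $\operatorname{TV}(p)\le2(\lambda-\tau)$. Also, $p^2$ and $pf=p(\tau+p+e)$ are integrable, so $p$ is admissible.

For any admissible $q$, completing the square gives

$$\Omega(q)-\mathbb E_q[f]=C+\tfrac12\|q-p\|^2+\int\big(\tfrac12\operatorname{TV}(q)-q\big)e+\int qd,$$

where $C=-\frac12-\tau-\frac12\|p\|^2$. The last three terms are nonnegative, the middle one by (6). All three vanish at $q=p$, because $pd=0$ and because $p=\lambda-\tau\ge\frac12\operatorname{TV}(p)$ wherever $e>0$. The first of them vanishes only at $q=p$. Hence $p$ is the unique maximizer. ∎
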